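# Completeness of Structural Invariants with History Variables on Bounded-Degree Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traps and 1-invariants give a cheap but incomplete test for the safety of parameterized systems. We determine what this test can prove when every process may keep a history variable of constant size, updated only in the interactions in which that process takes part. We consider finite-state processes on graphs of bounded degree, with interactions between two neighbours. We compare the test with the inductive invariants definable in monadic second order logic, which are those of regular model checking. For every bounded-degree class of graphs closed under subdivision of edges, we prove two characterizations. Traps can establish all such invariants if and only if the graphs are trees. Traps and 1-invariants together can do so if and only if the 2-connected components of the graphs have bounded cycle rank. In particular, for nearest-neighbour systems on pipelines, trees and rings, the test with history variables proves exactly the properties that have a regular inductive invariant, and on rings it needs 1-invariants to do so.

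## 1 Introduction

A parameterized system is an infinite family of networks built from the same finite-state processes. It is safe if none of these networks can reach an error. Safety is undecidable [3], so verification methods look for an inductive invariant in a restricted language. Regular model checking [5] uses finite automata or, equivalently, monadic second order logic (MSO). Such *regular invariants* are expressive and can be checked automatically, but they are hard to find.

Bozga, Esparza, Iosif, Sifakis and Welzel [6] avoid the search. They view each network as a Petri net and derive, from the syntax of the system, one formula describing the markings that respect all traps and all 1-invariants. This proves many benchmarks, though not all. Traps fail on the alternating dining philosophers, which motivates 1-invariants, and some properties remain unproved with both.

Structural invariants depend on how the processes are written, and not only on how they behave. A failure may therefore be an accident of modelling, which disappears once the processes remember a little of their past. We determine on which topologies this repair is always possible.

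***Our Contributions.*** We allow each process a history variable whose size is independent of the network. It may change only when the process interacts, using only information held by the participants. A method is *complete* on a class of graphs if, with such variables, it proves every property that has a regular invariant. For graphs of bounded degree and interactions between two neighbours, we show the following.

1. Traps are complete on trees. On rings they are not: no history variables of constant size let traps prove mutual exclusion for the token ring.
2. 1-invariants are complete whenever the 2-connected components have bounded cycle rank. This covers rings, trees of rings, and the subdivisions of any fixed graph. For the pipelines, rings and trees of [6], the history variables can be computed whenever a regular invariant exists.
3. For classes closed under subdivision, this condition is also necessary. If it fails, the class contains long ladders or long necklaces, and each of these defeats traps and 1-invariants together.

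**Comparison to related work.** Later work strengthens the method of [6] by enlarging the class of invariants. Esparza, Raskin and Welzel add siphons and extract readable proofs [10]. They also study invariants with $b$ clauses, and exhibit a regular reachability set that no $b$ captures [11]. Czerner et al. [8] generalize this to arbitrary regular abstraction frameworks and settle the complexity. We keep the original invariants and annotate the system instead. Relative completeness results are known for other methods, such as finite countermodels [13] and first-order local reasoning [4].

Auxiliary variables go back to Owicki and Gries [15], and history variables are studied in [1]. In the classical completeness proofs they are unbounded. Zielonka's theorem [18] gives finite local memory, but its size depends on the number of processes; acyclic architectures admit a much smaller construction [12]. Here the memory must be constant over an infinite family, and its correctness must follow from traps and 1-invariants.

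Our treatment of trees uses the idea behind network invariants [17, 2]: a subnetwork is abstracted by a finite automaton on its interface. Our treatment of cycles delimits consistent cuts by spreading marks, as in the snapshots of Chandy and Lamport [7]. Its induction on permitted directions resembles the inductions on alphabets used in trace theory.

***Running Example.*** A token is passed along a pipeline. Each process holds it ($t$) or not ($n$), and the interaction is $tn\to nt$. Traps do not exclude the configuration $tnt$ (see also [8]). Now split $n$ into $b$(efore) and $a$(fter), with interaction $tb\to at$. The set $\{(a,i),(b,i+1)\}$ is an initially marked trap for each $i$. These traps imply that there is at most one token. They also imply that the successor of its holder is in state $b$, so the splitting loses no behaviour. On a ring, no splitting of constant size works (Proposition 1), whereas a single 1-invariant does.

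## 2 Parameterized Systems with History Variables

Graphs of systems are finite, simple and connected, and their vertices are called *sites*. An *instance* over a finite set $\Sigma$ of states consists of a graph $G=(V,E)$, an initial configuration in $\Sigma^V$, and a set of *steps*. A step has one participant (a *solo* step) or two adjacent participants, and it prescribes their states before and after. A *parameterized system* is a set of instances with a common $\Sigma$ and a common bound on the degree. Throughout, *bounded* means bounded independently of the instance.

This includes the systems of [6] in which each interaction involves one index, or two indices adjacent in the pipeline, ring or tree. A site is then the tuple of all components with the same index. Broadcasts are not covered.

**Regular invariants.** A set of configurations, given for each instance, is *definable* if one MSO sentence defines it in all instances. The sentence may refer to edges, to states, and to *static labels* of the sites, taken from a finite alphabet. A *regular invariant* is a definable set that contains the initial configuration and is closed under steps. Inductive invariants written in WS$\kappa$S are regular, since static labels can encode the successor functions.

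As the degree is bounded, static labels can be chosen to determine the steps on every site and edge. Steps then make sense on any labelled graph, and "$I$ is closed under steps" is an MSO sentence about the static labels. By conjoining this sentence, we may assume that a regular invariant is closed under steps on *every* labelled graph.

A *piece* is a labelled graph with a bounded number of named sites. Its *type* is the set of MSO sentences of a fixed quantifier rank that it satisfies. We use the composition theorem for MSO [16, 14] in the following forms.

- **(M1)** There are finitely many types, and each is definable.
- **(M2)** If a piece is a subgraph that all other edges meet only at named sites, then replacing it by a piece of the same type preserves the type of the whole.
- **(M3)** Attach pieces to a graph $B$, each by edges to a single site, with boundedly many per site. That the result has a given type is an MSO property of $B$, labelled with the types of these pieces.

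### 2.1 Structural Invariants

The Petri net of an instance has a place $(s,v)$ for each state and site, and a transition for each step. We identify a configuration with the set of places it marks.

A set $W$ of places is a *trap* if every transition with an input in $W$ has an output in $W$. Following [6], we call $F$ a *1-invariant* if it contains exactly one initially marked place and every transition $t$ satisfies $|F\cap{}^\bullet t|=|F\cap t^\bullet|\le1$ or $|F\cap{}^\bullet t|>1$.

The *trap invariant* consists of the configurations that meet every initially marked trap. The *structural invariant* consists of those that also meet every 1-invariant exactly once. Both are regular invariants. As in [6], their definitions translate directly into MSO, using only the edges that carry steps.

### 2.2 Structural Proofs

**Definition 1.** An *extension* of a parameterized system consists of a finite set $\hat\Sigma$, a projection $\pi:\hat\Sigma\to\Sigma$, and, for each instance, an instance over $\hat\Sigma$ on the same graph. Its initial configuration projects to the original one, and each of its steps projects to an original step with the same participants. A configuration $\hat c$ is *unblocked* if every step enabled at $\pi(\hat c)$ is the projection of a step enabled at $\hat c$.

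**Definition 2.** A *structural proof* of a property $P$ is an extension in which every configuration of the structural invariant is unblocked and projects into $P$. A *trap proof* is defined in the same way, using the trap invariant.

Being unblocked is a local safety property, so it is checked together with $P$. We may assume that each step has at most one lift from given states of its participants, because deleting transitions only shrinks both invariants. The added state is then a history variable in the usual sense.

In a structural proof, the projection of the structural invariant is a regular invariant contained in $P$. Regular invariants are thus an upper limit for the method. We call a kind of proof *complete on* a class $\mathcal G$ if every regular invariant of every parameterized system with graphs in $\mathcal G$ has a proof of that kind.

The *cycle rank* of a connected graph is $|E|-|V|+1$. A *block* is a maximal 2-connected subgraph, or an edge lying on no cycle.

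**Theorem 1.** *Let $\mathcal G$ be a class of graphs of bounded degree that is closed under subdivision of edges.*

1. *Trap proofs are complete on $\mathcal G$ if and only if all its graphs are trees.*
2. *Structural proofs are complete on $\mathcal G$ if and only if the blocks of its graphs have bounded cycle rank.*

Sections 3 and 4 establish sufficiency, which does not need closure under subdivision. Section 5 establishes necessity. The proofs are in the appendix.

## 3 Trap Invariants on Trees

We first replace structural proofs by a semantic notion that is easier to construct. A *weight* $y$ maps places to $\mathbb N$, and $y(c)$ is the total weight of the places of $c$. A set of configurations is *1-definable* if it is the solution set of a family of equations $y(c)=1$. For the inductions below, we allow an instance to have a bounded number of initial configurations.

**Definition 3.** A *certificate* for $I$ consists of a finite set $\hat\Sigma$, a map $\pi:\hat\Sigma\to\Sigma$, and, for each instance, a 1-definable set $\mathcal C\subseteq\hat\Sigma^V$ such that:

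- (a) every initial configuration lies in $\pi(\mathcal C)$;
- (b) $\pi(\mathcal C)\subseteq I$;
- (c) if $\hat c\in\mathcal C$ and a step leads from $\pi(\hat c)$ to $c'$, then some $\hat c'\in\mathcal C$ projects to $c'$ and differs from $\hat c$ only at the participants.

We describe $\hat\Sigma$ by listing variables stored at the sites, and $\mathcal C$ as a conjunction of conditions. The following kinds of condition are 1-definable. Square brackets denote indicators.

- *Local assertions* on the state of one site. Take the indicator of the permitted states.
- *Equalities* between variables $r,r'$ at two sites. Take $[r=\theta]+[r'\ne\theta]=1$ for each value $\theta$. An *edge register* is a pair of equal variables at the ends of an edge.
- *Initial segments.* Suppose a flag spreads from one end of a path, only across steps, and is never cleared. Each site keeps an equal copy of its successor's flag, and asserts that the copy is set only if its own flag is. The flagged sites then form an initial segment.
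- *Hosted certificates.* Map another graph to $G$, edges to edges, with boundedly many preimages per site. Each site stores the states of its preimages in a certificate on that graph. Adding up their weights expresses that the stored configuration belongs to that certificate.

**Lemma 1.** *Suppose that $I$ has a certificate. Then it has one whose set $\mathcal C$ is also definable. If each instance has one initial configuration, then $I$ has a structural proof for which the 1-invariants alone suffice. If, moreover, the given certificate uses only local assertions and equalities, then $I$ has a trap proof.*

A *tree of parts* is a graph obtained from a first connected part by repeatedly attaching a new connected part, with at least one edge, at a single site.

**Lemma 2.** *Let $N$ be a parameterized system on trees of parts, with a regular invariant $I$. There is a parameterized system with an instance $N_B$ on each part $B$, and a regular invariant $(I_B)_B$ of it, such that a certificate for $(I_B)_B$ yields a certificate for $I$ by hosting and local assertions. A step on an edge of $B$ is simulated by one step on that edge in $N_B$ and by solo steps in other parts.*

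If a part is a single edge, both its sites can store the whole configuration of the part in an edge register, and assert $I_B$. This gives:

**Theorem 2.** *Trap proofs are complete on every class of trees of bounded degree.*

## 4 1-Invariants on Graphs with Cycles

Around a cycle, information can return to its origin arbitrarily often. We handle this by an induction on the directions in which information may travel.

Fix a connected multigraph $H$ without loops. In a subdivision of $H$, the vertices of $H$ are *hubs*, the paths replacing its edges are *lines*, and the two orientations of a line are *arcs*. Let $X$ be a set of arcs, called *open*. The other arcs are *closed*.

For a system $N$ on subdivisions of $H$, the system $N|X$ forbids chains of steps that traverse a closed arc. For each closed arc $w_0\dots w_\ell$, the interior sites have a flag *reached*, initially cleared. The hub $w_0$ always counts as reached, and $w_\ell$ never does. A step on $w_kw_{k+1}$ with $w_k$ reached makes $w_{k+1}$ reached if $k+1<\ell$, and is forbidden if $k+1=\ell$.

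Call $(H,X)$ *good* if $N|X$ has a certificate for $I$, for every such system $N$ and every regular invariant $I$ of $N$. Here $I$ ignores the flags. Call $(H,X)$ *strong* if $X\neq\emptyset$, the open arcs form a strongly connected digraph on the hubs, and every line has an open arc.

**Lemma 3.** *If $(H,X)$ is strong and $(H,X\setminus\{x\})$ is good for every $x\in X$, then $(H,X)$ is good.*

Intuitively, a *courier* tours the open arcs, advancing whenever a step occurs on the edge in front of it. Nothing overtakes it, so the arc on which it travels is temporarily closed. This divides a run into layers, each covered by a simpler certificate. The courier also records a snapshot on every lap and recycles the memory of old layers. Its uniqueness is a 1-invariant.

**Lemma 4.** *If every strong pair $(H',X')$ with $|X'|\le|X|$ is good, then $(H,X)$ is good.*

By induction on $|X|$, every pair is good. Now let all arcs be open. Blocks of bounded cycle rank are subdivisions of finitely many loopless multigraphs, and every connected graph is a tree of its blocks. Lemmas 1 and 2 therefore give:

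**Theorem 3.** *Structural proofs are complete on every class of graphs of bounded degree whose blocks have bounded cycle rank. The 1-invariants alone suffice.*

For the architectures of [6], the result is uniform and effective.

**Corollary 1.** *Consider a system of [6] on pipelines, rings or trees, whose interactions involve one index or two adjacent indices, and a WS$\kappa$S property $\varphi$. Some inductive WS$\kappa$S invariant implies $\varphi$ if and only if $\varphi$ has a structural proof whose steps and initial configuration are WS$\kappa$S-definable. Such a proof can be computed whenever it exists. On pipelines and trees, the same holds for trap proofs.*

The extension is a parameterized net given by formulae, as in [10]. It need not be in the clause syntax of [6].

## 5 Limits of Structural Invariants

The next lemma inserts extra tokens into a long path in a way that no trap detects. A 1-invariant detects them only if it has a net flow along the path.

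**Lemma 5.** *For all $K,C$ there is $T$ with the following property. Consider a run of an instance with $K$ states, and a path $v_0\dots v_n$ with $n\ge2T+2$. Suppose that the steps involving $v_1,\dots,v_{n-1}$ form $T$ successive rounds, each with one step on every edge of the path, in order. Let $p_k(s)$ and $q_k(s)$ be the places marked at $v_k$ after its first and second step of round $s$, and let $q_k(0)$ be its initial place.*

*For any colouring of the rounds with $C$ colours, there are rounds $t<t'$ of the same colour for which the following holds. Put $d=t'-t$, and let $c$ be the configuration just after the first step of $v_{T+1+d}$ in round $t$. Obtain $c'$ from $c$ by putting $v_{T+1+i}$ in $p_{T+1+i}(t'-i)$ for $0\le i<d$. Then $c'$ lies in the trap invariant, and every 1-invariant $F$ satisfies*
$$|F\cap c'|=1+\Phi_F(t')-\Phi_F(t),\qquad \Phi_F(s)=\sum_{r=1}^{s}\big([p_{T+1}(r)\in F]-[q_{T+1}(r-1)\in F]\big).$$

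**Proposition 1.** *If the graphs of $\mathcal G$ contain arbitrarily long cycles, then the system that passes one token around these cycles has no trap proof that there is at most one token.*

"Exactly one token" is a regular invariant of this system, so Theorem 1(1) follows.

For the second part we need two obstructions. A *ladder* consists of two disjoint paths, the rails, joined by disjoint paths, the rungs, which meet both rails in the same order and only at their ends. A *necklace* is a cycle with pairwise disjoint segments, each bypassed by a further path. The bypasses are disjoint from each other and internally disjoint from the cycle. A segment and its bypass are the two *routes* of a *bead*.

**Lemma 6.** *If $\mathcal G$ has bounded degree and blocks of unbounded cycle rank, then its graphs contain, as subgraphs, ladders with arbitrarily many rungs or necklaces with arbitrarily many beads.*

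**Proposition 2.** *Structural proofs are incomplete on every bounded-degree class whose graphs contain ladders with arbitrarily many rungs.*

**Proposition 3.** *Structural proofs are incomplete on every bounded-degree class that is closed under subdivision and whose graphs contain necklaces with arbitrarily many beads.*

These three statements complete the proof of Theorem 1. The two obstructions have different causes. On a ladder, MSO can compare sites that never interact directly. On a necklace, each bead makes a private choice, and constant memory cannot carry all these choices around the cycle in time.

## 6 Conclusions

For interactions between two neighbours, history variables of constant size make the invariants of [6] as powerful as regular invariants on pipelines, trees and rings. Among bounded-degree classes closed under subdivision, traps suffice exactly on trees, and adding 1-invariants extends completeness exactly to blocks of bounded cycle rank.

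These results concern expressive power. Our construction nests MSO types at each level of the induction, so its history variables are very large, and we have not implemented it. For classes not closed under subdivision we have a sufficient condition and obstructions, but no characterization. Broadcasts and unbounded degree are not treated.

## A Proofs from Section 3

**Proof of Lemma 1.** Choose a preimage in $\mathcal C$ of each initial configuration. Let the steps of the extension be the local changes provided by (c). Call a place *used* if some configuration of $\mathcal C$ marks it.

Every weight $y$ defining $\mathcal C$ is at most 1 on used places. Let $F_y$ be the set of used places of weight 1, and $F_v$ the set of used places of site $v$. Each step of the extension occurs between two configurations of $\mathcal C$. So it has equally many inputs and outputs in each $F_y$ and each $F_v$, and at most one of each. These sets are therefore 1-invariants and initially marked traps, for each chosen initial configuration. A configuration that meets each of them exactly once lies in $\mathcal C$.

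Let $\mathcal C'$ consist of the configurations that meet exactly once every set that is a 1-invariant for all chosen initial configurations. Then $\mathcal C'\subseteq\mathcal C$, so its members are unblocked and project into $I$. Moreover, $\mathcal C'$ is 1-definable, definable, closed under the steps of the extension, and contains the chosen initial configurations. This proves the first two claims.

For the last claim, a configuration that meets every $F_v$ marks only used places, so it satisfies the local assertions. The trap for an equality $r=r'$ and a value $\theta$ says that $r=\theta$ or $r'\ne\theta$. Taking $\theta=r'$ gives $r=r'$. ∎

**Proof of Lemma 2.** Use types of the quantifier rank of $I$. For a part $B$ other than the first, let $r_B$ be its site of attachment. Its parent is the part that introduced $r_B$. Let $D_B$ be the piece formed by the sites introduced by $B$ and its descendants, with the neighbours of $r_B$ named. For the first part, $D_B$ is the whole graph.

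Call a set $A$ of types of configurations of $D_B$ *closed* if the configurations with type in $A$ are closed under the steps inside $D_B$. Write $\mathrm{cl}(A)$ for the least closed superset.

The site $r_B$ keeps a closed set $A_B$, initially the closure of the initial type of $D_B$. When a step on an edge $r_Bu$ of $B$ takes $u$ from $s$ to $s'$, it sets
$$A_B:=\mathrm{cl}\{\mathrm{type}(x[u\mapsto s']) : \mathrm{type}(x)\in A_B,\ x(u)=s\}.$$
For the first part, $A_B$ is the constant set of types of configurations in $I$, which is closed.

The instance $N_B$ has these enriched states on the sites of $B$. It retains the steps on edges of $B$. Every other step with a participant in $B$ becomes a solo step of that participant, with the same effect on its enriched state. Let $I_B$ say that the stored sets are closed, and that:

> for every choice of configurations of the pieces $D_{B'}$ with types in $A_{B'}$, where $B'$ ranges over the children of $B$, the resulting configuration of $D_B$ has its type in $A_B$.

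This is definable by (M3). We check that steps of $N_B$ preserve it.

- A step that comes from a step within $B\cap D_B$ preserves it because $A_B$ is closed.
- A step on an edge of $B$ at $r_B$ preserves it by the update rule. Other steps of $r_B$ affect neither $D_B$ nor $A_B$.
- Consider the solo step that comes from an edge at $r_{B'}$ in a child $B'$. Fix the choices for the other children and the new state of $r_{B'}$. By (M2), whether the resulting type is in $A_B$ depends only on the type chosen for $D_{B'}$. Since $A_B$ is closed, the types for which this holds include those listed in the update of $A_{B'}$, and they form a closed set. So they include the new $A_{B'}$.

The same closure argument, applied to one child at a time, shows that $I_B$ holds initially.

Now host certificates for all $I_B$, and assert at each site that its copies have the same enriched state. A site lies in boundedly many parts. Steps are simulated as stated in the lemma. By induction from the leaves, the actual type of each $D_B$ lies in $A_B$. For the first part, this says that $I$ holds. ∎

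## B Proofs from Section 4

Both constructions use an ordered sequence of *slots*. In a slot, a copy of a site is either *blank* or *awake*. An awake copy holds a *start* state and a *current* state. A site is *chained* if:

- it has at most one awake copy per slot;
- the start state of each awake copy is the current state of the preceding awake copy, if there is one;
- the current state of its last awake copy, if there is one, is its real state.

For chained sites, define the *cut* $c_i$ as follows. The state $c_i(v)$ is the start state of the first awake copy of $v$ in a slot $\ge i$, or the real state of $v$ if there is none. An awake copy in slot $i$ then holds $(c_i(v),c_{i+1}(v))$. If $v$ has no awake copy there, then $c_i(v)=c_{i+1}(v)$.

Suppose that no participant of a step is awake after slot $i$. To *execute the step in slot $i$*, wake its blank participants with their real states as start and current states, and apply the step to the current states. This keeps the sites chained and leaves $c_k$ unchanged for all $k\le i$.

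### Proof of Lemma 3

If $G$ is a single edge, both sites store the whole configuration. Assume from now on that $G$ has at least two edges.

*The courier.* Choose a closed walk $x_0,\dots,x_{L-1}$ of open arcs that uses all of them, and put $x_{i+L}=x_i$. It visits every site. The courier follows this walk, one edge per *move*. *Phase* $i$ begins when it arrives at the tail of $x_i$, called the *source* of the phase. *Lap* $g$ consists of phases $gL,\dots,gL+L-1$.

A site is *swept* at its first visit in a lap, and $U$ denotes the set of sites swept in the present lap. Only boundedly many edges leave $U$. Lap numbers are stored modulo 4, so each site corresponds to boundedly many positions of the courier.

*The slots.* Slot $i$ runs a system $N_i$ on $G$ whose sites are blank or awake. The source of phase $i$ may wake by a solo step, with any equal start and current state. A step of $N$ may be applied to the current states if at least one participant is awake. A blank participant then wakes with the start state that the step requires.

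The initial configurations of $N_i$ are the all-blank one and, for each initial configuration $c$ of $N$, the all-awake configuration $(c,c)$. Let $J_i$ say:

> if some site is awake, then so is the source; and for every assignment of states to the blank sites, if the resulting start configuration is in $I$, then so is the resulting current configuration.

This is a regular invariant of $N_i$. By the hypothesis and Lemma 1, $N_i|(X\setminus\{x_i\})$ has a definable certificate $\mathcal C_i$ for $J_i$. We let it depend only on $i \bmod L$.

*The logs.* The *log* of lap $h$ has an edge register for each move of the lap. Call two configurations of $U$ equivalent if they have the same completions in $I$. By (M1) and (M2), there are boundedly many classes. The register of a move out of $v$ will hold the class of $c_{hL}$ restricted to the sites swept so far. This class is determined by the preceding register, if any, and by $c_{hL}(v)$. We call this the *log rule*. The last register of a lap tells whether $c_{hL}\in I$.

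*Generations.* Generation $h$ consists of the $L$ slots and the log of lap $h$. Let $\mathcal D$ be the set of contents of a generation in which each slot $i$ lies in $\mathcal C_i$ and the two copies of each log register agree. It is 1-definable and definable. Fix $d_0\in\mathcal D$ in which all slots are blank, with cleared flags.

Call two contents of a generation on $U$ equivalent if they have the same completions in $\mathcal D$. Again there are boundedly many classes. Fix a representative of each class, for each possible $U$.

*The state of a site.* Besides its state in $N|X$, a site $v$ records whether it holds the courier, and the position of the courier's latest visit. Let $\tau(v)$ and $g(v)$ be the phase and lap of that visit. The site stores its share of generations $g(v)-1$, $g(v)$ and $g(v)+1$. The holder of the courier also stores the index of a representative on $U$.

If the courier is in lap $g$, then $g(v)=g$ on $U$ and $g(v)=g-1$ elsewhere. So generations $g-1$ and $g$ are stored everywhere. Generation $g-2$ is stored outside $U$, and we *complete* it on $U$ by the courier's representative. Generation $g+1$ is stored on $U$, and we complete it outside $U$ by $d_0$.

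*The conditions.* The set $\mathcal C$ is defined as follows.

1. There is exactly one courier, and each site's record of the latest visit is correct for the courier's position.
2. The four completed generations lie in $\mathcal D$.
3. Each site $v$ is chained, and is awake in some slot $\ge\tau(v)$.
4. If $v$ is the source of a stored slot $i>\tau(v)$, then it is blank there.
5. In each stored slot $i$, a site is reached on an arc outside $X$ only if it is reached on that arc in $N|X$. An interior site $v$ of $x_i$ is reached on $x_i$ only if $\tau(v)\ge i$.
6. For $h\in\{g(v)-1,g(v)\}$, the moves already made out of $v$ in lap $h$ obey the log rule.
7. At the source of phase 0, the last register of the previous lap says that its cut is in $I$.

Conditions 3–7 are local assertions. For condition 1, use the indicator of holding the courier and, for each site $v$ and possible record $\lambda$, the equation
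$$[\text{the record of }v\text{ is not }\lambda]+[\text{the courier's position calls for the record }\lambda\text{ at }v]=1.$$

For condition 2, take a weight $y$ defining $\mathcal D$ and a residue modulo 4. Give each site the $y$-weight of its share of the generation with this residue, if it stores one. Give the holder of the courier, in addition, the $y$-weight of the part that completes this generation. This part is determined by the holder and its state. Under condition 1, the total is the $y$-weight of the completed generation. Hence $\mathcal C$ is 1-definable.

*Property (a).* Given an initial configuration $c$, put the courier at the start of lap 0. Fill the slots $i\le0$ with preimages of $(c,c)$ with cleared flags, and the later slots as in $d_0$. Fill the logs of the earlier laps according to $c$. Give the courier the representative of the part of generation $-2$ on $U$. All conditions hold.

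*Property (b).* Let the courier be in phase $j$ of lap $g$. By conditions 2, 6 and 7, $c_{(g-1)L}\in I$. For $i>j$, the source of slot $i$ is blank, by condition 4 or by the choice of $d_0$. By $J_i$, the whole slot is blank. Hence $c_{j+1}$ is the real configuration.

For $(g-1)L\le i\le j$, the invariant $J_i$ shows that $c_i\in I$ implies $c_{i+1}\in I$. So the real configuration is in $I$. We also obtain $c_{gL}\in I$.

*Property (c).* Consider an enabled step of $N|X$. If it lies on an edge $e$, first move the courier for as long as its next move crosses $e$. This terminates, since the walk also uses another edge. For each move, write its log register by the log rule, update the record of the visited site, and do the following where applicable.

- If the move ends lap $g$, then generation $g-2$ is held entirely by the courier. Replace it by $d_0$, now regarded as generation $g+2$. Condition 7 holds for the new lap because $c_{gL}\in I$.
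- If the move sweeps a site, add the site's share of the oldest generation to the courier's representative, and pass to the representative of the result. Give the site its share of $d_0$ for the newest generation. Both completed generations remain in $\mathcal D$.
- If the move begins a phase, wake its source with its real state, using the certificate of that slot.

These moves do not change any cut that is still stored. Let $j$ and $g$ now be the resulting phase and lap. Let $i$ be the last slot in which a participant of the step is awake. We claim that $\tau(v)\le i\le j$ for every participant $v$. If the courier did not move, this follows from condition 3. If it moved, then one participant is awake in slot $j$, namely its former holder or the new source, so $i=j$.

In particular, slot $i$ belongs to generation $g-1$ or $g$, and all participants store it. Execute the step in slot $i$, using property (c) of $\mathcal C_i$. We must check that the flags of this slot permit it.

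For arcs outside $X$, this follows from condition 5, since $N|X$ permits the step. Now suppose that $e=w_kw_{k+1}$ lies on $x_i$ and that $w_k$ is reached on $x_i$ in slot $i$. The courier has then visited $w_k$ in phase $i$, by condition 5 or because $k=0$. Its next move does not cross $e$, so it has already gone on to $w_{k+1}$. If $w_{k+1}$ were the head of $x_i$, we would have $\tau(w_{k+1})\ge i+1$, contrary to the claim. So the step is permitted, and condition 5 is preserved.

Afterwards all participants are awake in slot $i$, which gives condition 3. Condition 4 is preserved because the source of slot $i$ has been visited in phase $i$. Condition 6 is preserved because it refers only to cuts $c_{hL}(v)$ with $hL\le\tau(v)$, and $\tau(v)\le i$ for participants. Only the participants have changed their states. ∎

### Proof of Lemma 4

Order the strongly connected components of the open arcs so that no open arc leads to an earlier component. There are three kinds of lines.

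- An *inner* line has both ends in one component and has an open arc.
- A *sealed* line has no open arc.
- Any other line is *one-way*. Its ends lie in different components, and only the arc from the earlier to the later end is open.

*The slots.* We use the following graphs as slots $0,1,\dots$, in this order, omitting empty ones. Copies of sites keep their static labels.

1. For each sealed line, an *early* copy of its interior.
2. For each component, in order, its hubs and inner lines together with its *legs*. For each end, in this component, of a sealed or one-way line, the leg is a copy of the interior of the line attached at that end only.
3. For each sealed line, a *late* copy of its interior.

On each slot we run a system that is initially blank. Any blank site may wake by a solo step, with any equal start and current state. The steps of $N$ act on the current states of awake sites.

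Its invariant $J$ is as follows. Delete any blank final segment from each leg, and assign any states to the remaining blank sites. Then attach any labelled context at the ends of the legs (at the hub, for an empty leg), or at the two ends of an early or late copy. The context may also join these ends by edges. If the resulting start configuration satisfies $I$, then so must the resulting current configuration.

There are boundedly many ends. By (M2), the condition on all contexts depends only on the types of the start and current configurations, so $J$ is definable by (M1). It holds initially. Waking a site only reduces the available choices, and steps preserve $J$ because they preserve $I$ on every labelled graph.

Each slot is a tree of parts. All parts are single edges, except possibly the hubs and inner lines of a component. That part is a single site or comes from a strong pair with at most $|X|$ open arcs. By the last sentence of Lemma 2, its reduction respects the closed arcs of this part. So the hypothesis gives a certificate for $J$ in each slot, with the closed arcs of the inner lines imposed.

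*Homes.* Every site has a *home* among its copies, determined by its flags.

- Hubs and sites of inner lines have only one copy.
- On a sealed line, the home is the early copy if the site is unreached, the leg at an end $a$ if it is reached from $a$ only, and the late copy if it is reached from both ends.
- On a one-way line, the home is the leg at the earlier end if the site is unreached, and the leg at the later end otherwise.

Whenever a home changes, it moves to a later slot.

*The conditions.* Host all the certificates, and require the following.

1. The hosted flags on inner lines are the real ones.
2. Each site is chained and is not awake in a slot after its home. A site of a sealed line is awake in at most one leg, and is awake in its home if that is a leg.
3. On each closed arc, the reached sites form an initial segment. On each sealed line, the sites awake in the leg at an end form an initial segment from that end.
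4. All sites store the same index of an initial configuration, and $c_0$ is that configuration.

These conditions are of the kinds listed in Section 3, and they hold initially.

*Property (c).* Given a permitted step, first update the flags. Reached sites form initial segments, so the two participants of a step on a line now have the same flags for that line. Their homes are therefore adjacent copies in one slot. Execute the step there. Execute a solo step in the home of its participant.

A site of a sealed line wakes in the leg at $a$ only in the step in which it becomes reached from $a$. This step lies on its edge towards $a$, and the other participant is $a$ or is awake in the same leg. So all conditions are preserved.

*Property (b).* Consider a slot $i$. Trim the legs of sealed lines to their awake sites. By conditions 2 and 3, two trimmed legs of the same line are disjoint, so the trimmed slot is a subgraph of $G$. Fill its blank sites according to $c_i$, and take as context the rest of $G$, labelled by $c_i$. Then $J$ says that $c_i\in I$ implies $c_{i+1}\in I$. The first cut is initial and the last is the real configuration, which therefore lies in $I$. ∎

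**Proof of Corollary 1.** Given a WS$\kappa$S-definable proof, the projection of its structural or trap invariant is an inductive WS$\kappa$S invariant that implies $\varphi$.

Conversely, Theorem 3, or Theorem 2 for traps, gives a proof over some finite $\hat\Sigma$. For fixed $\hat\Sigma$ and $\pi$, an extension of one instance is a labelling of its sites by finite tables, which list the initial states and the steps. That this labelling is a proof of $\varphi$ is expressible in WS$\kappa$S. We can thus decide whether every instance has such a labelling, and enumerate pairs $(\hat\Sigma,\pi)$ until this holds. The lexicographically least suitable labelling is WS$\kappa$S-definable. ∎

## C Proofs from Section 5

**Proof of Lemma 5.** We use a standard fact about words. Put $f(0)=1$ and $f(k)=f(k-1)\,(k^{f(k-1)}+1)$. Every word of length $f(k)$ over $k$ letters has a factor $uzu$, with $u$ nonempty, such that every letter of $z$ occurs in $u$. Indeed, cut the word into segments of length $f(k-1)$. If some segment misses a letter, use induction. Otherwise, two segments are equal and contain all letters.

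Let $T=f(K^2C)$. Assign to round $s$ the letter formed by $q_{T+1}(s-1)$, $p_{T+1}(s)$ and its colour. Take a factor $uzu$ as above, and let the two occurrences of $u$ end at rounds $t$ and $t'$. These have the same colour, and $|u|\le d$.

Let $W$ be a trap that $c'$ does not meet, and let $B$ be its complement. Since $W$ is a trap, for $2\le k<n$ and every round $s$ we have
$$q_{k-1}(s),\,p_k(s)\in B\ \Longrightarrow\ p_{k-1}(s),\,q_k(s-1)\in B.\tag{$*$}$$
We show that $c\subseteq B$. As $c$ is reachable, $W$ is then not initially marked. Consider two families of statements.

- $L(i)$: $q_k(t-i)\in B$ for $i<k\le T$.
- $R(s)$, for $t\le s\le t'$: $p_k(s)\in B$ for $T<k\le T+1+t'-s$, and $q_k(s)\in B$ for $T<k\le T+t'-s$.

Both $L(0)$ and $R(t')$ hold because $c'\subseteq B$. We need two implications.

(i) *If $L(i)$ holds and $p_T(t-i)\in B$, then $L(i+1)$ holds.* Apply $(*)$ in round $t-i$ for $k=T,T-1,\dots,i+2$.

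(ii) *If $R(s+1)$ holds and $q_{T+1}(s)\in B$, then $R(s)$ holds.* Applying $(*)$ in round $s+1$ gives $q_k(s)\in B$ for $T+2\le k\le T+t'-s$. The place $p_{T+1+t'-s}(s)$ belongs to $c'$. Applying $(*)$ in round $s$, for decreasing $k$, gives the remaining places $p_k(s)$.

Now suppose that $L(i)$ and $R(t'-i)$ hold, where $i<|u|$. Then $B$ contains $q_T(t-i)$ and $p_{T+1}(t'-i)=p_{T+1}(t-i)$. By $(*)$, it also contains $p_T(t-i)$ and $q_{T+1}(t-i-1)=q_{T+1}(t'-i-1)$. By (i) and (ii), $L(i+1)$ and $R(t'-i-1)$ follow.

This induction shows that the first component of every letter of $u$ lies in $B$. Every letter of $zu$ occurs in $u$, so $q_{T+1}(s)\in B$ for $t\le s<t'$. Repeated use of (ii) gives $R(t)$. Hence $q_k(t)\in B$ for $T<k\le T+d$, and $c\subseteq B$.

It remains to prove the formula. The site $v_{T+1+i}$ passes from its place in $c$ to its place in $c'$ by its steps of rounds $t+1,\dots,t'-i$, omitting the very last one. Sum the changes in the number of marked places of $F$ over these steps and over $0\le i<d$. A step between two of these sites is counted at both. It contributes zero, since it occurs in a run. The steps on $v_Tv_{T+1}$ contribute $\Phi_F(t')-\Phi_F(t)$. ∎

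**Proof of Proposition 1.** Suppose there is a trap proof with $K$ states. Its reachable configurations are unblocked, so every run of the system lifts. Apply Lemma 5, with one colour, to $T$ rounds of the token on a sufficiently long cycle. The configuration $c'$ lies in the trap invariant and has $d+1\ge2$ tokens. ∎

**Proof of Lemma 6.** A block of large cycle rank and bounded degree has many sites of degree at least 3. Suppressing its sites of degree 2 gives a large 2-connected multigraph of bounded degree. This has a long path, and a 2-connected graph with a long path has a long cycle [9]. So the block has a cycle $Z$ through many sites of degree at least 3.

A *$Z$-bridge* is a chord of $Z$, or a component of the block minus $Z$ together with its edges to $Z$. Each of the sites just found is an attachment of a $Z$-bridge. By 2-connectivity, each $Z$-bridge has at least two attachments.

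Suppose that one $Z$-bridge has many attachments. It contains a tree whose leaves are these attachments. As the degree is bounded, some path of this tree has many branching sites. This gives a path disjoint from $Z$, joined to $Z$ by many disjoint paths. By the Erdős–Szekeres theorem, many of them meet $Z$ in monotone order, and we obtain a ladder.

Otherwise there are many $Z$-bridges. Choose in each a path between two attachments. By the degree bound, many of these paths are pairwise disjoint. After deleting an edge of $Z$, their ends delimit intervals. By Ramsey's theorem, many of the intervals are pairwise disjoint, pairwise nested, or pairwise crossing. The first case gives a necklace. In the other two, all left ends precede all right ends and are matched to them monotonically, which gives a ladder. ∎

**Proof of Proposition 2.** Let the rails be $P$ and $Q$, with rungs from $a_i\in P$ to $b_i\in Q$ for $0\le i\le m$. Steps occur only on the path formed by $P$, rung 0 and $Q$. A messenger starts at $b_0$. It walks to the first unmarked $a_i$ with $i\ge1$ and marks it, then walks to the first unmarked $b_i$ with $i\ge1$ and marks it, and so on.

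The reachable configurations form a regular invariant $I$. The marks form initial segments, and the rungs let an MSO sentence say that their lengths are equal or differ by one, according to the messenger's direction. The sentence also says that the messenger lies between its last and its next turning point.

Suppose that $I$ has a structural proof, and lift the run. Let $\hat c_i$ be the configuration in which the messenger arrives at $a_0$ from rung 0, with $i$ marks on each rail. The structural invariant is definable using only the edges that carry steps, and just one of these leaves $Q$. For large $m$, there are $i\ne i'$ such that $\hat c_i$ and $\hat c_{i'}$ have the same type on $Q$. By (M2), the configuration that agrees with $\hat c_{i'}$ on $Q$ and with $\hat c_i$ elsewhere lies in the structural invariant. Its projection violates $I$. ∎

**Proof of Proposition 3.** By subdividing, we have necklaces with $m$ beads whose routes all have $n$ edges, for arbitrarily large $m$ and, given $m$, arbitrarily large $n$. Orient the cycle, and let bead $i$ have entry $a_i$ and exit $b_i$.

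*The system.* Each $b_i$ chooses one of its two routes, once, by a solo step. Tokens move forward to empty sites. A token arriving at $a_i$ is split in two: one copy leaves on the first route, and then the other on the second. The exit $b_i$ accepts tokens only from the route it has chosen. Initially there is one token, at the tail of an edge $e_0$ between the last bead and the first.

Let $I$ say that, for every way of completing the choices, the cycle through the chosen routes carries exactly one token. A copy waiting at $a_i$ counts for the route it will take. This is a regular invariant.

Suppose that $I$ has a structural proof with $K$ states, in which lifts are unique. Take $T$ from Lemma 5 for $K$ and $C=3^{2^K}$. Choose $m$ with $2^m>K^{4T}$, and $n\ge2T+2$.

*Two runs that look alike.* For $\sigma\in\{1,2\}^m$, consider the run that makes the choices $\sigma$ and then performs $T$ rounds. In each round the token goes once around the necklace, starting with $e_0$. At each bead, the two copies are advanced in turn as far along their routes as possible. On an unchosen route, the copy of round $s$ thus crosses the first $n-s$ edges. Let $\rho_\sigma$ be the lift of this run.

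There are at most $K^{4T}$ sequences of $T$ lifted steps on $e_0$. So two different vectors $\sigma,\sigma'$ produce the same sequence. Let $i$ be the first bead at which they differ.

We claim that, in each round $s$, the two runs have the same lifted steps on all edges from $e_0$ up to $a_i$, and on the first $n-s$ edges of both routes of bead $i$. For $e_0$ this holds by assumption. For any other such step, the preceding step of each participant, if there is one, is again such a step or is the choice of some $b_k$ with $k<i$. Indeed, on a route of bead $i$ it lies earlier in the same round, or in round $s-1$ and one edge further on. Since lifts are unique, the claim follows by induction along the runs.

*Bounded flow.* Let $v_0\dots v_n$ be the route of bead $i$ that $\sigma$ chooses and $\sigma'$ does not. By the claim, both runs have the same steps on $v_Tv_{T+1}$. Hence they have the same function $\Phi_F$, for every 1-invariant $F$.

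In $\rho_{\sigma'}$, the sites $v_{T+1},\dots,v_{n-1}$ interact with the rest only across this edge. So $\Phi_F(s)$ is the change, over the first $s$ rounds, in the number of marked places of $F$ on these sites. This number is always 0 or 1, so $\Phi_F(s)\in\{-1,0,1\}$.

The function $\Phi_F$ depends only on the places of $F$ at $v_{T+1}$. Therefore the tuple $(\Phi_F(s))_F$ takes at most $3^{2^K}$ values. Use it as the colour of round $s$, and apply Lemma 5 to $\rho_\sigma$. The resulting configuration $c'$ lies in the trap invariant and meets every 1-invariant exactly once. It has at least two tokens on the chosen cycle, so its projection violates $I$. ∎
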